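# Inferring deterministic causal relations from stationary mechanisms and arbitrary inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two variables linked by a noise-free invertible function and ask whether independence of the function and the input suffices to tell which variable is the cause. For real variables we show that it does whenever the function is $C^3$, is not affine, and has a slope that is a stationary, weakly mixing process with finite mean. One fixed rule, which knows neither the law of the function nor that of the cause, has an error probability that tends to zero as the sampled range grows, uniformly over all inputs that leave no large gaps. The direction is therefore identified with probability one for every cause whose support is an unbounded interval. In $\mathbb R^n$ the uniform guarantee holds for stationary, weakly mixing mechanisms that are smooth, isotropic and bi-Lipschitz and have a non-constant Jacobian determinant. The proof shows that independence in both directions would force a symmetry that point patterns cannot have. Our constants are not explicit.

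## 1 Introduction

Conditional independences cannot orient the edge between two variables, so methods for this task need another asymmetry. Additive noise models [Hoyer et al., 2009] and post-nonlinear models [Zhang and Hyvärinen, 2009] find one in the noise, and they come with identifiability theorems that describe the exceptional cases. For an invertible relation

$$Y=f(X)$$

there is no noise to inspect. Daniušis et al. [2010] proposed to rely instead on the independence of $f$ and the distribution $P_X$. We read their principle in the ordinary probabilistic sense:

**Postulate 1 (independent choice of input and mechanism)**
*If $X\to Y$, then $f$ is a random function that is statistically independent of $P_X$.*

Their method, Information Geometric Causal Inference (IGCI), replaces the principle by a specific condition: the input density should be uncorrelated with $\log f'$. After rescaling both variables to $[0,1]$, it infers $X\to Y$ if the mean logarithmic slope between consecutive data points is negative. Postulate 1 does not imply this condition, however often the slope fluctuates.

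**Example 1 (an independent input that misleads IGCI)**
Let $f'$ be a continuous, positive, non-constant, stationary ergodic process with mean $\kappa$. Take a fine grid on $[0,L]$ and add a much larger number of points very close to $0$. The score approaches $\log f'(0)-\log\frac{f(L)-f(0)}{L}$. For large $L$, IGCI thus errs with probability at least about $\mathbb P(f'(0)>\kappa)>0$.

Three lines of work have sought a firmer basis. (1) Janzing et al. [2012] develop the uncorrelatedness condition further, and Janzing et al. [2014] obtain the score as a likelihood ratio for uniformly drawn inputs. (2) The trace method for high-dimensional linear maps [Janzing et al., 2010] and the framework of Besserve et al. [2018] randomize the position of the cause relative to the mechanism by a compact group. (3) Dhir et al. [2024] compare Bayesian models with independent priors on cause and mechanism. They give a necessary condition for the two directions to be indistinguishable, and their error probability depends on both priors. To our knowledge, none of these results identifies a smooth nonlinear deterministic relation from a single distribution when the shape of the input is arbitrary.

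We prove such a result. For weakly mixing stationary $C^3$ mechanisms on the line with finite mean slope, *the affine functions are the only exception* (Theorem 1 and Corollary 1). The input only has to cover a long interval without large gaps. It needs no density, and it may be designed by an adversary who knows the law of the mechanism. The mechanism may be analytic and arbitrarily close to linear. Theorem 2 treats several dimensions.

The difficulty is that a sufficiently irregular input might absorb the effect of $f$, so that the output also looks independent of $f$. This really happens if the nonlinearities sit at fixed positions (Subsection 5.2). To exclude it, we adapt the recursive coloring and the variance computation with which OpenAI [2026] proved that Thompson's group $F$ is not amenable; see also Kim and Lodha [2026] and Juschenko [2026]. That argument uses a group that already contains all the piecewise affine maps it needs, whereas we have only the samples of one unknown smooth process. We therefore make the colors stable under smooth perturbations, and show that every mechanism in our class with a non-constant Jacobian determinant generates all infinitesimal deformations.

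## 2 Independence of $f$ and the input in terms of local patterns

We work in $\mathbb R^n$, $n\ge1$, with orientation-preserving maps. For $n=1$, a decreasing relation is reduced to this case by changing the sign of $Y$. We write $\operatorname{avg}_{t\in W}$ for the Lebesgue average over $W$.

### 2.1 Stationary mechanisms

The shape of $f$ as seen from $t$ is

$$\sigma_tf(u):=f(t+u)-f(t).$$

**Definition 1 (admissible mechanism)**
A random diffeomorphism $f$ of $\mathbb R^n$ is *admissible* if the following hold.

1. *Stationarity.* The law $\mu$ of $\sigma_tf$ does not depend on $t$.
2. *Weak mixing.* For every bounded measurable real function $\xi$,
$$\operatorname{avg}_{|t|\le L}\big|\operatorname{Cov}\big(\xi(\sigma_0f),\xi(\sigma_tf)\big)\big|\to0\qquad(L\to\infty).$$
3. For $n=1$, $f$ is $C^3$ and $\mathbb Ef'(0)<\infty$. For $n\ge2$, $f$ is $C^\infty$, both $f$ and $f^{-1}$ are $K$-Lipschitz for a constant $K$, and $\mu$ is isotropic, i.e., invariant under conjugation by orthogonal matrices.

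We call $f$ *degenerate* if $\det\nabla f$ is almost surely a constant function. For $n=1$ this means that $f$ is affine.

The measure $\mu$ lives on the separable metrizable space $\mathcal M$ of diffeomorphisms fixing $0$, with the topology of local $C^3$ convergence (local $C^\infty$ convergence if $n\ge2$). Its support is invariant under every $\sigma_t$. We put

$$J(\varphi):=\det\nabla\varphi(0),\qquad\kappa:=\int J\,d\mu,\qquad\tilde\mu:=\kappa^{-1}J\mu .$$

### 2.2 Colors of point patterns

We need features of a finite point set that stay informative however unevenly its points are spread. They are built from the following theorem of Benyamini and Sternfeld [1983]: there are $\Lambda,\delta>0$ and a $\Lambda$-Lipschitz map $N$ of the closed unit ball of the real Hilbert space $\ell^2$ into itself with

$$|N(z)-z|\ge\delta\quad\text{for all }z.\tag{1}$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. A *frame* is an orientation-preserving $C^3$ embedding $g:\mathbb B\to\mathbb R^n$. Frames form an open subset of $C^3(\mathbb B,\mathbb R^n)$. For a finite set $S$, let $g^{-1}S:=\{u\in\mathbb B:g(u)\in S\}$.

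Let $\pi$ be the law of the random affine frame $A(u)=a+\rho Ru$, where $(a,R)$ has a fixed smooth density supported in $\{|a|\le\frac14,\ \|R-I\|\le\frac14\}$. For $\rho\le\frac14$, the image of $A$ lies in $\mathbb B$ and has diameter at most $3\rho$. It meets any given set of diameter at most $3\rho$ with probability at most $C_0\rho$, where $C_0$ does not depend on $\rho$. We fix

$$0<\rho<\min\Big\{\frac14,\ \frac1{6\Lambda},\ \frac{\delta^2}{8C_0\Lambda^2}\Big\}.\tag{2}$$

Let $w_\pm:\mathbb R^n\to[0,1]$ be $8$-Lipschitz, equal to $1$ within distance $\frac18$ of $(\pm\frac12,0,\dots,0)$, and zero beyond distance $\frac14$. For finite $Z\subset\mathbb B$, put $\theta(Z):=\max_Zw_+\cdot\max_Zw_-$, with $\max_\emptyset=0$. The *color* of $Z$ is defined by

$$c(Z)=\theta(Z)\,N\Big(\int c(A^{-1}Z)\,\pi(dA)\Big).\tag{3}$$

To make this precise, start from $c^{(0)}=0$ and obtain $c^{(i+1)}$ by inserting $c^{(i)}$ on the right. By induction, the iterates are Borel functions of the points. They vanish if $Z$ has at most one point, and passing from $Z$ to $A^{-1}Z$ at least doubles the minimal distance between points. So $c^{(i)}(Z)$ is constant for $i\ge j$ once this distance exceeds $2^{1-j}$, and the limit satisfies (3).

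For frames $g,h$ we set

$$c_g(S):=c(g^{-1}S),\qquad\Phi_{g,h}(S):=\langle c_g(S),c_h(S)\rangle\in[-1,1].$$

Writing composition as juxtaposition, we have for every diffeomorphism $\varphi$

$$\Phi_{g,h}(\varphi(S))=\Phi_{\varphi^{-1}g,\,\varphi^{-1}h}(S).\tag{4}$$

**Lemma 1 (stability of colors)**
Every frame has a $C^3$-neighborhood $\mathcal U$ and a constant $C$ such that

$$|c_g(S)-c_{\tilde g}(S)|\le C\,\|g-\tilde g\|_{C^2}$$

for all $g\in\mathcal U$, all frames $\tilde g$ and all finite $S$.

**Proof**: We take the $C^2$ norm to be the largest of the sup norms of a map and its first two derivatives. We first show, by induction on $i$, that for a suitable $M$

$$|c^{(i)}(\psi^{-1}S)-c^{(i)}(S\cap\mathbb B)|\le M\varepsilon\tag{5}$$

holds for all finite $S$ and all frames $\psi$ with $\varepsilon:=\|\psi-\mathrm{id}\|_{C^2}\le\frac18$. The case $i=0$ is trivial.

The map $\psi$ moves points by at most $\varepsilon$, and its image contains $\frac78\mathbb B$. Hence the two values of $\theta$ differ by at most $16\varepsilon$.

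For $A$ with parameters $(a,R)$, let $A'$ have parameters $(a',R')=(\psi(a),\nabla\psi(a)R)$. Then $\psi A=A'\psi_A$, where

$$\psi_A(u)=(\rho R')^{-1}\big(\psi(a+\rho Ru)-\psi(a)\big).$$

We have $\psi_A(0)=0$, $\nabla\psi_A(0)=I$ and $\|\nabla^2\psi_A\|\le\rho\|R'^{-1}\|\|R\|^2\varepsilon\le3\rho\varepsilon$. Thus $\|\psi_A-\mathrm{id}\|_{C^2}\le3\rho\varepsilon$. The induction hypothesis, applied to $\psi_A$ and the full preimage of $S$ under the affine map $A'$, gives

$$|c^{(i)}((\psi A)^{-1}S)-c^{(i)}(A'^{-1}S)|\le3\rho M\varepsilon .$$

On $\mathbb B\times\{\|R-I\|\le\frac12\}$, the map $(a,R)\mapsto(a',R')$ is injective and $O(\varepsilon)$-close to the identity in $C^1$. It therefore changes the smooth density of $(a,R)$ by at most $C_1\varepsilon$ in $L^1$, where $C_1$ depends only on that density. The left side of (5) for $i+1$ is consequently at most

$$\big(16+\Lambda C_1+3\rho\Lambda M\big)\varepsilon .$$

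By (2), this is at most $M\varepsilon$ for $M=32+2\Lambda C_1$. This proves (5), also for $c$.

Now fix a frame and a bounded linear extension operator $C^3(\mathbb B)\to C^3(2\mathbb B)$. For $g$ near this frame, the extension $G$ maps a fixed neighborhood of $\mathbb B$ diffeomorphically onto a set that contains a neighborhood of $g(\mathbb B)$ of fixed width. The inverses $G^{-1}$ are uniformly bounded in $C^3$. If $\|g-\tilde g\|_{C^2}$ is below a fixed threshold, then $\psi=G^{-1}\tilde g$ satisfies $\|\psi-\mathrm{id}\|_{C^2}=O(\|g-\tilde g\|_{C^2})$, and we apply (5) to $G^{-1}(S)$. Above the threshold we use $|c|\le1$. □

### 2.3 Causal inference by comparing dependences

As features of a function we use

$$\chi(\varphi)=\exp\Big(i\sum\nolimits_j\lambda_j\cdot\varphi(q_j)\Big),$$

with finitely many rational vectors $\lambda_j,q_j$. Enumerate all triples $(g_k,h_k,\chi_k)$, $k\ge1$, in which $g_k$ and $h_k$ are polynomial frames with rational coefficients. Put $\Phi_k:=\Phi_{g_k,h_k}$ and $\beta_k:=2^{-k}/(1+\sum_j|\lambda_j|)$, where the $\lambda_j$ belong to $\chi_k$.

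Given data $(x_i,y_i)_{i=1}^m$, let $S_X=\{x_i\}$. Let $\hat f(x)=y_i$, where $x_i$ is a data point nearest to $x$. Let $W_X$ be the interval spanned by $S_X$ if $n=1$, and the set of points within distance $1$ of $S_X$ if $n\ge2$. With $t$ uniform on $W_X$, define

$$D_X:=\sum_k\beta_k\,\Big|\operatorname{Cov}_t\big(\Phi_k(S_X-t),\ \chi_k(\sigma_t\hat f)\big)\Big|.\tag{6}$$

This measures how strongly the local pattern of the $x$-values depends on the local shape of the function. Define $S_Y$, $W_Y$ and $D_Y$ by exchanging the two variables.

**Causal inference method**: *Infer $X\to Y$ if $D_X<D_Y$, and $Y\to X$ if $D_Y<D_X$.*

The method is symmetric, so we state its guarantees for $X\to Y$, with $y_i=f(x_i)$. The points $x_i$ may be fixed, or random and independent of $f$.

**Theorem 1 (real variables)**
*Let $f$ be an admissible mechanism on $\mathbb R$ that is not affine. There are $\gamma,d>0$ and a non-increasing function $e$ with $e(L)\to0$, all depending only on $\mu$, such that*

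$$\mathbb P(D_X<d<D_Y)\ge1-e(L)\tag{7}$$

*for all $x_1<\dots<x_m$ with $x_{i+1}-x_i\le\gamma$ and $x_m-x_1\ge L$. If, in addition, $f'$ lies between two positive constants and has a finite range of dependence, then $e(L)$ decays exponentially.*

We say that a finite set $S$ *fills* a closed ball $W$ up to $\gamma$ if $S\subset W$ and every point of $W$ is within distance $\gamma$ of $S$.

**Theorem 2 (several dimensions)**
*Let $f$ be an admissible, non-degenerate mechanism on $\mathbb R^n$, $n\ge2$. There are $\gamma,d>0$ and $e(L)\to0$, depending only on $\mu$, such that (7) holds whenever $S_X$ fills a ball of radius at least $L$ up to $\gamma$.*

Call a *forward model* any prior under which $P_X$ and $f$ are independent, the support of $P_X$ is an unbounded interval, and $f$ is admissible on $\mathbb R$ and not affine. *Backward models* are defined by exchanging the variables.

**Corollary 1 (identifiability)**
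*Draw $m$ i.i.d. observations in a forward model, discard the $\lfloor\epsilon m\rfloor$ smallest and the $\lfloor\epsilon m\rfloor$ largest, and apply the method. Then*

$$\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ \mathbb P(\text{the method does not infer }X\to Y)=0 .$$

*In particular, the laws of $P_{X,Y}$ under any forward model and any backward model are mutually singular.*

The proofs occupy the next two sections.

## 3 Independence cannot hold in both directions

For a finite set $S$ and a ball $W$, define the kernel

$$\Gamma_{S,W}(g,h):=\operatorname{avg}_{t\in W}\Phi_{g,h}(S-t).$$

We will see in Section 4 that $D_Y$ is close to $\Delta(\Gamma_{S_X,W})$, where

$$\Delta(\Gamma):=\sum_k\beta_k\,\Big|\operatorname{Cov}_{\varphi\sim\tilde\mu}\big(\Gamma(\varphi^{-1}g_k,\varphi^{-1}h_k),\ \chi_k(\varphi^{-1})\big)\Big|.$$

**Proposition 1 (unavoidable backward dependence)**
*If $f$ is admissible and non-degenerate, there are $d,L_0>0$ such that $\Delta(\Gamma_{S,W})\ge3d$ whenever $S$ fills a ball $W$ of radius at least $L_0$ up to $\rho/11$.*

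Suppose that this fails. Then there are such pairs $(S_j,W_j)$ with radii tending to infinity and $\Delta(\Gamma_{S_j,W_j})\to0$. By Lemma 1, the kernels are equicontinuous on the separable space of pairs of frames. A subsequence therefore converges pointwise to a symmetric kernel $\Gamma$ with $|\Gamma|\le1$. It has three properties:

- It inherits the Lipschitz estimate of Lemma 1 in each argument.
- It satisfies $\Gamma(g+b,h+b)=\Gamma(g,h)$ for $b\in\mathbb R^n$, because a fixed shift changes a vanishing fraction of $W_j$.
- It satisfies $\Delta(\Gamma)=0$, by dominated convergence.

In the rest of this section we derive a contradiction.

### 3.1 From independence to invariance

**Lemma 2 (symmetries of the kernel)**
For $\varphi\in\operatorname{supp}\mu$ and $b\in\mathbb R^n$, the map $\psi=\varphi^{-1}(\varphi(\cdot)+b)$ satisfies $\Gamma(\psi g,\psi h)=\Gamma(g,h)$ for all frames $g,h$.

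**Proof**: Fix rational polynomial frames $g,h$. Let $H(\varphi)$ be $\Gamma(\varphi^{-1}g,\varphi^{-1}h)$ minus its $\tilde\mu$-mean. Since $\Delta(\Gamma)=0$, the signed measure $H\tilde\mu$ annihilates every $\chi(\varphi^{-1})$. By uniqueness of Fourier transforms, its image under any finite family of evaluations $\varphi\mapsto\varphi^{-1}(q)$, with $q$ rational, is zero. These evaluations generate the Borel $\sigma$-algebra of $\mathcal M$, so $H=0$ almost everywhere.

The function $H$ is continuous and $\tilde\mu$ is equivalent to $\mu$. Hence $\Gamma(\varphi^{-1}g,\varphi^{-1}h)$ has the same value for all $\varphi\in\operatorname{supp}\mu$. By density, this holds for all frames.

Now compare $\varphi$ with $\sigma_t\varphi$, where $\varphi(t)=b$. We have $(\sigma_t\varphi)^{-1}(y)=\varphi^{-1}(y+b)-t$, so translation invariance gives

$$\Gamma\big(\varphi^{-1}(g+b),\varphi^{-1}(h+b)\big)=\Gamma(\varphi^{-1}g,\varphi^{-1}h).$$

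Replacing $g,h$ by $\varphi g,\varphi h$ completes the proof. □

### 3.2 From invariance to a constant kernel

Call a $C^3$ vector field $w$ on $\mathbb R^n$ *neutral* if, for all frames $g,h$,

$$\Gamma(g+s\,w\circ g,\ h+s\,w\circ h)=\Gamma(g,h)+o(s)\qquad(s\to0).$$

The Lipschitz estimate gives a sufficient condition.

$(*)$ *The field $w$ is neutral if for every closed ball $E$ and every $\eta>0$ there are $C^3$ embeddings $\Psi_s$ of $E$, for small $s$, that preserve $\Gamma$ on frames with images in $E$ and satisfy*
$$\limsup_{s\to0}|s|^{-1}\|\Psi_s-\mathrm{id}-sw\|_{C^2(E)}\le\eta .$$

Indeed, $g+s\,w\circ g$ tends to $g$ in $C^3$, and its $C^2$ distance from $\Psi_sg$ is $O(\eta|s|)$. The same holds for $h$, and $\eta$ is arbitrary.

Let $V$ be the linear span of the fields $x\mapsto(\nabla\varphi(x))^{-1}b$ with $\varphi\in\operatorname{supp}\mu$ and $b\in\mathbb R^n$. This space is translation invariant. The flow of such a field is $\varphi^{-1}(\varphi(\cdot)+sb)$, which is jointly $C^3$ in $(s,x)$ and preserves $\Gamma$ by Lemma 2. Composing finitely many flows, we obtain for each $v\in V$ maps that preserve $\Gamma$ and satisfy

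$$\Psi_s=\mathrm{id}+sv+o(s)\quad\text{locally in }C^2.\tag{8}$$

**Lemma 3 (all fields are neutral)**
Every $C^3$ vector field is neutral.

**Proof for $n=1$**: By $(*)$ and (8), it suffices to show that $V$ is dense in $C^2(E)$ for every compact interval $E$. Suppose it is not. The Hahn–Banach theorem and translation invariance give a compactly supported distribution $T\ne0$ with $T*v=0$ for all $v\in V$.

Let $\lambda\in\mathbb C$ be a zero of the entire function $\hat T$, of multiplicity $r$. By the Paley–Wiener theorem, $\hat T(z)/(z-\lambda)^r$ is the Fourier transform of a compactly supported distribution $T_\lambda$, and $\hat T_\lambda(\lambda)\ne0$.

Let $u$ be the convolution of $1/f'$ with a fixed test function. It is a smooth stationary process with $T*u=0$. The stationary process $u_\lambda:=T_\lambda*u$ solves $(d/dx-i\lambda)^ru_\lambda=0$, so it is a polynomial times $e^{i\lambda x}$. The modulus of a stationary process cannot tend to infinity in either direction. Hence, almost surely, $u_\lambda=0$ if $\lambda$ is not real, and $u_\lambda=ae^{i\lambda x}$ if $\lambda$ is real, where $a=a(\sigma_0f)$.

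For real $\lambda\neq0$, the bounded function $\tilde a=a/(1+|a|)$ satisfies $\tilde a\circ\sigma_t=e^{i\lambda t}\tilde a$. A weakly mixing flow has no such nonzero eigenfunction, so $a=0$. In every case $u_\lambda$ is constant.

There are only countably many zeros, so almost surely $u'$ belongs to

$$\{p\in C^\infty(\mathbb R,\mathbb C):\ T*p=0\text{ and }T_\lambda*p=0\text{ for every zero }\lambda\}.$$

This space is closed and translation invariant, and by construction it contains no exponential. By the theorem of Schwartz [1947], every nonzero closed translation-invariant subspace of $C^\infty(\mathbb R,\mathbb C)$ contains some $e^{i\lambda x}$, $\lambda\in\mathbb C$. Thus $u'=0$. Letting the test function run through an approximate identity, we find that $f'$ is almost surely constant. This contradicts non-degeneracy.

**Proof for $n\ge2$**: Along the local flow of a smooth neutral field, $\Gamma$ has derivative zero and is therefore constant. Compositions of two such flows are tangent to linear combinations of the fields. Their commutator at time $\sqrt{|s|}$, with the order chosen by the sign of $s$, is tangent to the Lie bracket. By $(*)$, the smooth neutral fields form a Lie algebra that is closed under local $C^\infty$ convergence. By (8), it contains $V$. Let $\mathfrak g$ be its complexification.

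*Step 1: $\mathfrak g$ contains longitudinal waves.* The flow $\psi_s=\varphi^{-1}(\varphi(\cdot)+sb)$ has Jacobian determinant $\det\nabla\varphi(x)/\det\nabla\varphi(\psi_s(x))$. Since $f$ is non-degenerate, some $v\in V$ has nonzero divergence, and after a translation $\operatorname{div}v(0)\ne0$. The fields in $V$ are bounded, and by isotropy $V$ is invariant under the orthogonal group. Averaging $v$ over this group gives a bounded radial field $\bar v$ with $\operatorname{div}\bar v(0)\ne0$.

Let $V_0$ consist of the curl-free fields in the closed complex span of $V$. Then $\bar v\in V_0$. As $\bar v$ is bounded and not constant, the support of its Fourier transform contains a point $\lambda\ne0$.

Suppose that $V_0$ contains no field $\xi e^{i\lambda\cdot x}$ with $\xi\ne0$. By Hahn–Banach there is then an $n\times n$ matrix $\mathbf T$ of compactly supported distributions with $\mathbf T*\bar v=0$ and $\hat{\mathbf T}(\lambda)$ invertible. The Fourier transform of $\bar v$ would vanish near $\lambda$, which is false. So $V_0$ contains such a field, and $\xi$ is parallel to $\lambda$ because the field is curl-free. By isotropy, $u_\lambda:=\lambda e^{i\lambda\cdot x}$ lies in $\mathfrak g$ for all $\lambda$ on a sphere of some radius $r>0$.

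*Step 2: these waves generate all fields.* Let $0<|\omega|<r$ and let $\xi\perp\omega$ be a real unit vector. The points $\lambda_\pm=\omega/2\pm(r^2-|\omega|^2/4)^{1/2}\xi$ lie on the sphere, and

$$[u_{\lambda_-},u_{\lambda_+}]=i\big(|\omega|^2/2-r^2\big)(\lambda_+-\lambda_-)\,e^{i\omega\cdot x}.$$

Hence $\mathfrak g$ contains $\xi e^{i\omega\cdot x}$, and also

$$[\xi e^{i\omega\cdot x},u_{r\xi}]=ir^2\,\xi\,e^{i(\omega+r\xi)\cdot x}.$$

Let a compactly supported distribution $(T_1,\dots,T_n)$ annihilate $\mathfrak g$, and put $\tau_j(\nu):=T_j(e^{i\nu\cdot x})$. The first family of fields gives $\nu_j\tau_l(\nu)=\nu_l\tau_j(\nu)$ for $|\nu|<r$, and thus everywhere by analyticity. So $\tau(\nu)$ is parallel to $\nu$.

Every $\nu$ with $r<|\nu|<\sqrt2\,r$ has the form $\omega+r\xi$. For such $\nu$, the second family gives $\tau(\nu)\cdot\xi=0$, while $\nu\cdot\xi=r$. Thus $\tau$ vanishes on an open set, and the distribution is zero. It follows that all smooth fields are neutral. Applying $(*)$ to their flows extends this to all $C^3$ fields. □

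**Lemma 4 (constancy on disjoint frames)**
There is a number $\alpha$ such that $\Gamma(g,h)=\alpha$ for all affine frames $g,h$ with disjoint images.

**Proof**: If two frames $g,h$ have disjoint images, every pair of $C^3$ perturbations has the form $(w\circ g,w\circ h)$ for a $C^3$ field $w$. By Lemma 3, all directional derivatives of $\Gamma$ vanish on the open set of such pairs. So $\Gamma$ is locally constant there.

For $n=1$, the disjoint affine pairs form two convex sets, which are exchanged by the symmetry of $\Gamma$. For $n\ge2$, they form a connected set: we can shrink both frames, deform their linear parts, and move their centers around each other. □

### 3.3 The kernel cannot be constant

The following computation is a continuous version of the variance estimate of OpenAI [2026].

**Proof of Proposition 1**: Let $S$ fill $W$ up to $\rho/11$, and let $t+\mathbb B\subset W$. Evaluate all colors at $S-t$, and put

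$$z=\int c_B\,\pi(dB),\qquad z_A=\int c_{AB}\,\pi(dB).$$

For $A\in\operatorname{supp}\pi$, the image of a ball of radius $\frac18$ contains a ball of radius $3\rho/32>\rho/11$. The cutoff $\theta(A^{-1}(S-t))$ therefore equals $1$, and (3) reads $c_A=N(z_A)$. Thus $z=\int N(z_A)\,\pi(dA)$. By (1) and Jensen's inequality,

$$\delta^2\le|z-N(z)|^2\le\Lambda^2\int|z_A-z|^2\,\pi(dA).$$

Expand the square, average over $t$, and pass to the limit along $(S_j,W_j)$. With $A,B,B'$ independent of law $\pi$, we get

$$\delta^2\le\Lambda^2\,\mathbb E\big[\Gamma(AB,AB')-2\,\Gamma(AB,B')+\Gamma(B,B')\big].\tag{9}$$

Each of the three pairs has intersecting images with probability at most $C_0\rho$. For the first pair, this is because $AB$ and $AB'$ meet exactly when $B$ and $B'$ do. On disjoint pairs $\Gamma=\alpha$, and everywhere $|\Gamma-\alpha|\le2$. The contributions of $\alpha$ to (9) cancel, leaving $\delta^2\le8C_0\Lambda^2\rho$. This contradicts (2). □

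## 4 Empirical estimators

We now relate $D_X$ and $D_Y$ to their population versions. By conditioning, we may take $S=S_X$ to be fixed. Let $W$ be $[x_1,x_m]$ for $n=1$, and the ball of Theorem 2 otherwise. We write $o_P(1)$ for terms that tend to zero in probability as the radius of $W$ grows, uniformly over the sets $S$ under consideration.

**Lemma 5 (averaging against an arbitrary input)**
Let $U\in L^1(\mu)$. Let $H_S(t,\varphi)$ be measurable, bounded by $1$, and continuous at each $\varphi$ uniformly in $(S,t)$. Then

$$\operatorname{avg}_{t\in W}H_S(t,\sigma_tf)\,U(\sigma_tf)=\operatorname{avg}_{t\in W}\int H_S(t,\varphi)\,U(\varphi)\,\mu(d\varphi)+o_P(1).$$

**Proof**: We may assume that all functions are real. Let $W$ have radius $L$. For bounded $\xi$ and deterministic weights $|a(t)|\le1$,

$$\operatorname{Var}\big(\operatorname{avg}_{t\in W}a(t)\,\xi(\sigma_tf)\big)\le2^n\operatorname{avg}_{|t|\le2L}\big|\operatorname{Cov}\big(\xi(\sigma_0f),\xi(\sigma_tf)\big)\big|.\tag{10}$$

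By weak mixing, this tends to zero uniformly in the weights.

Given $\eta>0$, separability provides a countable Borel partition of $\mathcal M$ such that every $H_S(t,\cdot)$ oscillates by at most $\eta$ on each part. Keep finitely many parts and truncate $U$, so that $U$ changes by at most $\eta$ in $L^1$. On each part, replace $H_S(t,\cdot)$ by its value at one point. Both sides change by at most $\eta(1+\|U\|_1)$ in $L^1$. What remains is a finite sum of averages covered by (10). □

**Proof of Theorems 1 and 2**: Let $D_X^*$ and $D_Y^*$ be defined like $D_X$ and $D_Y$, but with the true maps $f$ and $f^{-1}$ and the windows $W$ and $f(W)$.

*The causal direction.* Apply Lemma 5 with $U=\chi_k$, once with $H_S=\Phi_k(S-t)$ and once with $H_S=1$. Each covariance in $D_X^*$ is then $o_P(1)$. The weights $\beta_k$ are summable, so $D_X^*=o_P(1)$.

*The anticausal direction.* Substitute $y=f(t)$ and write $\varphi=\sigma_tf$. Then

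$$dy=J(\varphi)\,dt,\qquad S_Y-y=\varphi(S-t),\qquad\sigma_y(f^{-1})=\varphi^{-1}.$$

By (4), $\Phi_k(S_Y-y)$ equals

$$H_S(t,\varphi):=\Phi_{\varphi^{-1}g_k,\,\varphi^{-1}h_k}(S-t).$$

This function meets the assumptions of Lemma 5, by Lemma 1. Apply Lemma 5 to it and to the constant $1$, with $U=J$ and with $U(\varphi)=J(\varphi)\chi_k(\varphi^{-1})$. We obtain

$$|f(W)|/|W|=\kappa+o_P(1),\qquad D_Y^*=\Delta(\Gamma_{S,W})+o_P(1).$$

For $\gamma\le\rho/11$, Proposition 1 gives $D_Y^*\ge3d-o_P(1)$.

*Interpolation.* Let $\varepsilon_X$ be the average of $|\hat f-f|$ over $W$. Let $\varepsilon_Y$ be the corresponding error for $f^{-1}$ over $f(W)$. We have

$$|\chi_k(\sigma_t\hat f)-\chi_k(\sigma_tf)|\le\sum\nolimits_j|\lambda_j|\,\big(|\hat f-f|(t+q_j)+|\hat f-f|(t)\big).$$

For fixed $k$, the points $t$ with some $t+q_j\notin W$ form a vanishing fraction of $W$. The same is true for $f(W)$, which is a long interval if $n=1$ and a bi-Lipschitz image of $W$ if $n\ge2$. For $n\ge2$ and $\gamma\le1/K$, the windows $W_X$ and $W_Y$ contain $W$ and $f(W)$ and exceed them by a relative volume $O(1/L)$. By the choice of the $\beta_k$,

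$$|D_X-D_X^*|\le4\varepsilon_X+o_P(1),\qquad|D_Y-D_Y^*|\le4\varepsilon_Y+o_P(1).$$

For $n=1$, both error integrals are at most

$$\sum_i(x_{i+1}-x_i)(y_{i+1}-y_i)\le\gamma\,|f(W)|.$$

Hence $\varepsilon_X\le\gamma\kappa+o_P(1)$ and $\varepsilon_Y\le\gamma$. For $n\ge2$, we have $\varepsilon_X\le K\gamma$ and $\varepsilon_Y\le K^2\gamma$. For small enough $\gamma$, therefore,

$$D_X\le d/2+o_P(1),\qquad D_Y\ge2d-o_P(1),$$

which proves (7).

*The exponential rate.* Under the additional assumptions of Theorem 1, the boundary terms above vanish deterministically. It then suffices that finitely many of the averages treated by Lemma 5 lie within a fixed distance of their means. Each integrand is bounded and depends only on $f'$ within a fixed distance of $t$. Cut $W$ into blocks of a sufficiently large fixed length. The integrals over the even blocks are independent, and so are those over the odd blocks. Hoeffding's inequality gives an exponential bound that does not depend on $S$. □

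**Proof of Corollary 1**: Condition on $P_X$, and let $Q$ be its quantile function. With probability tending to one, the retained points span an interval that contains $[Q(2\epsilon),Q(1-2\epsilon)]$ and lies in $[Q(\epsilon/2),Q(1-\epsilon/2)]$. Every open subinterval of the support has positive mass, so their largest gap tends to zero. By Theorem 1, the limiting error probability is at most

$$e\big(Q(1-2\epsilon)-Q(2\epsilon)\big).$$

This tends to zero with $\epsilon$, since the support is unbounded. Averaging over $P_X$ proves the first claim.

By symmetry, the method is also consistent in every backward model. For suitable $\epsilon$ and $m$, it thus separates the two laws of the sample with arbitrarily small error. Sampling cannot increase total variation distance, so the two laws of $P_{X,Y}$ are at distance one. □

## 5 Special cases and counterexamples

### 5.1 Admissible mechanisms

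Every positive, stationary, mixing $C^2$ process with finite mean is the slope of an admissible mechanism on $\mathbb R$; surjectivity follows from the ergodic theorem. For example, $\log f'$ may be a Gaussian process with squared exponential covariance. We may also take for $f'$ a sum of Gaussian bumps centered at Poisson points. This is a stationary analogue of the mixtures of Gaussian distribution functions simulated by Daniušis et al. [2010].

The next example works in every dimension.

**Example 2 (distortions at random positions)**
Let $\zeta\ne\mathrm{id}$ be a smooth radial diffeomorphism of $\mathbb B$ that is the identity near the boundary. Take a Poisson process of unit intensity. Around each of its points that has no other point within distance $2$, apply $\zeta$ or $\zeta^{-1}$ according to a fair coin. The resulting $f$ is admissible and non-degenerate. Here $f$ and $f^{-1}$ have the same law, so the function alone carries no information about the direction.

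For $n=1$, Theorem 1 gives an exponentially small error in this example, and no method achieves a faster order. With probability at least $e^{-(L+2)}$, the mechanism is the identity on $[0,L]$. A fixed set of inputs in $[0,L]$ then produces the same data under both directions.

### 5.2 Distortions at fixed positions

Many independent fluctuations do not suffice on their own. Let $n=1$, and place the distortions of Example 2 at the even integers. On the cell $2j+\mathbb B$, the mechanism acts as $\zeta^{s_j}$, with independent fair signs $s_j$.

Fix a large integer $M$. Choose a finite $Z\subset\mathbb B$, containing $\pm1$, such that $\zeta^l(Z)$ has gaps at most $\gamma$ for $1\le l\le M$. In each of $L$ consecutive cells, let the cause take the values $2j+\zeta^{l_j}(Z)$, where the $l_j$ are independent and uniform on $\{1,\dots,M\}$.

Under $X\to Y$ with mechanism $f$, the $y$-values have exponents $l_j+s_j$. Under $Y\to X$ with mechanism $f^{-1}$, they have exponents $l_j$. In both cases the data are the same function of $f$ and these exponents, so the two laws are within total variation distance $L/M$. Since $M$ is arbitrary, no method is uniformly better than guessing, for any $L$.

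The same construction works for any countable amenable group of distortions, with a Følner set in place of $\{1,\dots,M\}$. This explains why an argument against amenability enters Section 3.

### 5.3 Affine and periodic mechanisms

A fixed affine map and its inverse are both admissible and independent of any input. The exception in Theorem 1 is thus unavoidable.

Weak mixing cannot be replaced by ergodicity. Let $G$ be the Lie group of lifts to $\mathbb R$ of the orientation-preserving Möbius maps of the circle $\mathbb R/\mathbb Z$. Fix an element $f_0\in G$ that is not a translation, and put $f(x)=f_0(x+U_1)+U_2$. Here $U_1,U_2$ are independent, have positive densities, and are uniform modulo $1$. Both $f$ and $f^{-1}$ are analytic and non-affine, with stationary ergodic slopes.

Let the distribution of the cause be the image of a standard Gaussian under an independent element $g\in G$ with a positive Haar density. Then $P_Y$ is the image of the Gaussian under $fg$ in one direction and under $g$ in the other. Given $f$, both elements have positive Haar densities. The two laws of $P_{X,Y}$ are therefore equivalent, and the conclusion of Corollary 1 fails.

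## 6 Discussion

For admissible mechanisms on the line and causes supported on an unbounded interval, Postulate 1 determines the causal direction unless the mechanism is affine. No orthogonality condition and no reference distribution for the cause are needed. Stationarity does single out a scale of measurement for the cause. Some assumption of this kind is necessary, since arbitrary changes of scale turn every increasing relation into the identity.

Our results concern identifiability, and we do not claim that the method is practical. The constants $d$ and $\gamma$ come from a compactness argument, the colors are expensive to evaluate, and we report no experiments. Exact identification uses an unbounded range; on a bounded range we obtain only an error bound.

We have not treated noise or hidden common causes. In several dimensions, it also remains open whether isotropy can be dropped, and what can be inferred for volume-preserving mechanisms.
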